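\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,upgreek,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\IS}{\widehat{\mathcal{R}}^{\mathrm{IS}}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Debiased PAC-Bayes Bounds for Offline Bandits:\\ No Relative Entropy Penalty for the Learned Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the parameter-free PAC-Bayes bounds of Gouverneur, Oechtering, and Skoglund~\cite{source} for multi-armed bandits with $t$ adaptively logged rounds and logging probabilities at least $\eps$. We show that the prior can be replaced by a Gibbs policy learned from the same data, provided the importance weights are shrunk by a matching amount. The resulting bound is two-sided, is computable from the data, and holds for all policies and a whole interval of temperatures at once. Its leading term is $\sqrt{2k/(t\eps)}$, where $k$ is the relative entropy to the \emph{learned} policy. The confidence level enters only through a remainder, which is small when the policies are spread over many arms. For the learned policy the leading term vanishes. With $K$ arms, the width of its confidence interval can then drop from order $\sqrt{K/t}$ to order $1/\sqrt{t}$, up to a logarithmic factor. We also prove a lower bound for all estimators and all data-dependent priors, which matches our bound up to that factor when $k\le1$.
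\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multi-armed bandit offers $K$ actions with unknown reward distributions, and each round reveals the reward of a single action. In the \emph{offline} problem, a learner receives a log of $t$ rounds, possibly generated by an adaptive algorithm. It must propose a policy $\pi$ and certify its expected reward $\cR(\pi)$. The same log serves both purposes, so the usual importance sampling estimate $\IS(\pi)$ tends to overrate the proposed policy.

PAC-Bayes bounds control this optimism by the relative entropy between $\pi$ and a prior policy $\mu$ fixed in advance. Seldin et al.~\cite{seldin11,seldin12} established such bounds for adaptive logs. Their Hoeffding and Bernstein versions contain a free parameter, which Gouverneur, Oechtering, and Skoglund~\cite{source} eliminate with the technique of~\cite{rodriguez}. When every logging probability is at least $\eps$, the main theorem of~\cite{source} states that, with probability at least $1-\beta$, all policies satisfy
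\begin{equation}
\label{eq:source}
|\cR(\pi)-\IS(\pi)|\le\frac1\eps\sqrt{\frac{\KL{\pi}{\mu}+\ln\frac{4\uppi}{3\beta}}{t}} .
\end{equation}
A companion theorem has the better rate $\sqrt{(\KL{\pi}{\mu}+\ln(2/\beta))/(t\eps)}$, under a restriction on the relative entropy.

The strongest related bounds we know of fall into two groups. The first refines the concentration inequality. It includes the PAC-Bayes-kl bound~\cite{seldin12} and the logarithmic smoothing bound of Sakhi et al.~\cite{sakhi}, which Haddouche and Sakhi~\cite{haddouche} extended to adaptive logs. The second uses an empirical Gibbs distribution as the prior, through localization~\cite{catoni}, privacy~\cite{dziugaite}, or stability~\cite{rivasplata}; Flynn et al.~\cite{flynn} give bandit versions. Under uniform logging and with mean rewards of constant order, all these bounds keep a penalty of order at least $1/\sqrt{t\eps}=\sqrt{K/t}$. No tuning can change this for intervals centered at $\IS$, because $\IS$ does overrate the learned policy by that amount (Example~\ref{ex:gap}).

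In this work, we cancel the optimism instead of bounding it. Let $\hmu_\eta$ be the Gibbs policy that maximizes the logarithmic smoothing bound with parameter $\eta$. We pair it with an estimate $\hR_\eta$ whose downward bias offsets the effect of selecting $\hmu_\eta$. Under the assumptions of~\cite{source}, Theorem~\ref{thm:main} gives
\[
|\cR(\pi)-\hR_\eta(\pi)|\le\sqrt{\frac{2\KL{\pi}{\hmu_\eta}}{t\eps}}+\frac{\KL{\pi}{\hmu_\eta}}{t\eps}+\text{remainder}
\]
for all $\pi$ and all $\eta\in[0,\eps]$, with an observable remainder. The case $\eta=0$ is the setting of~\cite{source}, and the theorem also gives~\eqref{eq:source} with its relative entropy term deleted. For $\pi=\hmu_\eta$ only the remainder is left. With a uniform prior and moderate $\eta$, it is of order $1/\sqrt{Mt\eps}$ up to one logarithm, where $M$ is the number of arms that are nearly optimal at the resolution of the Gibbs policy (Corollary~\ref{cor:gibbs}). The gain over the earlier rate is thus a factor $\sqrt M$ up to that logarithm, and $M$ can be as large as $K$.

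Correcting selection bias by an identity is an old idea. For Poisson counts it goes back to Robbins~\cite{robbins}. For independent Gaussian estimates, in-sample policy values are debiased in~\cite{gupta1,gupta2}, and for i.i.d.\ data a stable learner can be evaluated by cross-validation~\cite{kale}. For adaptive logs, the cram method~\cite{cram} gives asymptotic intervals for the last policy of a stabilizing bandit algorithm, and empirical Bayes methods are studied in~\cite{adusumilli}. Our contribution is a finite-sample correction that requires no independence or stability of the log and covers all policies with a sharp relative entropy term.

The paper proceeds as follows:
\begin{itemize}
\item Section~\ref{sec:preliminaries} fixes the notation and the model.
\item Section~\ref{sec:bounds} defines the estimate, proves a parametric bound and then a parameter-free one, and ends with the lower bound.
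\item Section~\ref{sec:conclusion} states the limits of the results.
\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{General Notation}

We write $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$, and $x\wedge y=\min\{x,y\}$. The relative entropy of two distributions on a finite set is $\KL{\pi}{\mu}=\sum_a\pi(a)\ln(\pi(a)/\mu(a))$. For $u\ge0$ and $w>0$, let
\[
\phi(u,w)=u\ln(u/w)-u+w\ \ge 0 .
\]
This function is homogeneous of degree one. Maximizing over $u$ gives the pointwise form of the Donsker--Varadhan inequality,
\begin{equation}
\label{eq:fenchel}
uh-\phi(u,w)\le w(e^h-1)\qquad\text{for all }h\in\mathbb{R}.
\end{equation}

The symbol $P_\nu$ denotes a Poisson variable with mean $\nu\ge0$. For $b,\ell>0$ and any function $F\ge0$, we have
\begin{align}
\bE[b^{P_\nu}F(P_\nu)]&=e^{\nu(b-1)}\,\bE[F(P_{b\nu})],\label{eq:tilt}\\
\bP\big[|P_\nu-\nu|>\sqrt{2\nu\ell}+\ell/3\big]&\le2e^{-\ell}.\label{eq:tail}
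\end{align}
The first relation is a direct computation. The second is Bernstein's inequality~\cite[Ch.~2]{blm}.

\subsection{Multi-Armed Bandits in the Offline Setting}

The action set $\mathcal{A}$ has $K\ge2$ elements. Action $a$ has a fixed reward distribution on $[0,1]$ with mean $r_a$. A policy is a distribution $\pi$ on $\mathcal{A}$, and its value is $\cR(\pi)=\sum_a\pi(a)r_a$.

The log is $H^t=(A_n,R_n)_{n\le t}$. In round $n$, the action $A_n$ is drawn from a known policy $\pi_n$, which may depend on $H^{n-1}$ in any way. The reward $R_n$ is then drawn from the distribution of that action. As in~\cite{source}, we assume that $\pi_n(a)\ge\eps$ for all $n$ and $a$, where $\eps>0$ is a constant. Hence $\eps\le1/K\le1/2$. The prior $\mu$ and the level $\beta\in(0,1)$ do not depend on the data.

\section{PAC-Bayes Bounds}
\label{sec:bounds}

The importance-weighted rewards $X_n(a)=\one\{A_n=a\}R_n/\pi_n(a)$ lie in $[0,1/\eps]$ and satisfy $\bE[X_n(a)\mid H^{n-1}]=r_a$. For $\eta\ge0$, define
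\[
W_\eta(a)=\prod_{n=1}^t\big(1+\eta X_n(a)\big),\qquad
\Phi_\eta=\sum_a\mu(a)W_\eta(a),\qquad
\hmu_\eta(a)=\frac{\mu(a)W_\eta(a)}{\Phi_\eta}.
\]
We call $\hmu_\eta$ the \emph{Gibbs policy}; its inverse temperature is $t\eta$. For a fixed $\eta>0$, the logarithmic smoothing bound~\cite{sakhi,haddouche} says that, with probability at least $1-\beta$, all policies satisfy
\begin{equation}
\label{eq:ls}
\cR(\pi)\ge\frac{\sum_a\pi(a)\ln W_\eta(a)-\KL{\pi}{\mu}-\ln(1/\beta)}{t\eta}.
\end{equation}
The right-hand side is largest at $\pi=\hmu_\eta$, where it equals $\ln(\beta\Phi_\eta)/(t\eta)$.

The estimate that we pair with $\hmu_\eta$ is
\[
\hat r_\eta(a)=\frac1t\,\frac{\partial}{\partial\eta}\ln W_\eta(a)=\frac1t\sum_{n=1}^t\frac{\one\{A_n=a\}R_n}{\pi_n(a)+\eta R_n},\qquad
\hR_\eta(\pi)=\sum_a\pi(a)\hat r_\eta(a).
\]
It is a variant of the implicit exploration estimate~\cite{neu,gabbianelli}. At $\eta=0$ we have $\hmu_0=\mu$ and $\hR_0=\IS$. In general, $0\le\IS-\hR_\eta\le(\eta/\eps)\hR_\eta$. This difference is observed, so a bound on $\hR_\eta-\cR$ is also a bound on $\IS-\cR$.

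The remainder in our bounds measures how concentrated a policy is, through the norm
\[
\|\pi\|_\eta^2=\sum_a\pi(a)^2\,\frac{W_{2\eta+\eta^2/\eps}(a)}{W_\eta(a)^2}
=\sum_a\pi(a)^2\prod_{n=1}^t\left(1+\frac{\eta^2X_n(a)(1/\eps-X_n(a))}{(1+\eta X_n(a))^2}\right).
\]
We always have $\|\pi\|_\eta\ge\|\pi\|_2\ge\sqrt\eps$. The two norms agree when $\eta=0$. They also agree for every $\eta$ when the rewards are binary and the logging is uniform with $\eps=1/K$.

From now on $\eta\in[0,\eps]$, and we write
\begin{gather*}
m=t\eps,\qquad \Lambda=\ln\frac{8t}{\eps\beta},\qquad c=1+\frac\eta\eps\in[1,2],\qquad\theta=\eta\sqrt{t/\eps},\\
\omega_\eta=\sqrt{\frac\Lambda m}+\frac\Lambda m+\frac{\theta}{\sqrt m},\qquad
\rho_\eta(\pi)=\omega_\eta\sqrt{\Lambda\big(\|\pi\|_\eta^2+\|\hmu_\eta\|_\eta^2\big)} .
\end{gather*}
Thus $\theta$ is the inverse temperature multiplied by the noise level $1/\sqrt m$. The following relations are used repeatedly:
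\begin{equation}
\label{eq:basic}
\theta^2=m(c-1)^2\le m(c-1)=t\eta=\theta\sqrt m,\qquad
m\omega_\eta\ge1+t\eta,\qquad
\rho_\eta(\pi)\ge\eps\omega_\eta\ge1/t .
\end{equation}

\subsection{Bandit Problems, Martingales, and Poisson Counts}

Whatever the logging policies are, $W_\eta(a)/(1+\eta r_a)^t$ is a martingale in $t$ with mean one. Differentiating $\bE[W_\eta(a)]=(1+\eta r_a)^t$ in $\eta$ gives
\[
\bE\left[W_\eta(a)\Big(\hat r_\eta(a)-\frac{r_a}{1+\eta r_a}\Big)\right]=0 .
\]
So $\hat r_\eta(a)$ is almost unbiased once each outcome is weighted as the Gibbs policy weights it. To make use of this, we need the errors of different arms to average out.

We obtain this by thinning the log. Let $U_1,\dots,U_t$ be i.i.d.\ uniform on $[0,1]$ and independent of $H^t$. Set
\[
N_a=\sum_{n=1}^t\one\{U_n<\eps X_n(a)\},\qquad q_a(j)=\bP[N_a=j\mid H^t].
\]
These counts appear only in the proofs. The construction combines rejection sampling of bandit logs~\cite{li} with the standard Poisson comparison~\cite[Ch.~5]{mu}.

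\begin{lemma}[Thinning]
\label{lem:thin}
For any nonnegative functions $F_a$,
\begin{equation}
\label{eq:poisson}
\bE\Big[\prod_aF_a(N_a)\Big]\le e\sqrt t\,\prod_a\bE[F_a(P_{mr_a})].
\end{equation}
Moreover,
\begin{equation}
\label{eq:moments}
\sum_jq_a(j)c^j=W_\eta(a),\qquad
\sum_jq_a(j)\,jc^j=cm\,W_\eta(a)\hat r_\eta(a),\qquad
\sum_jq_a(j)c^{2j}=W_{2\eta+\eta^2/\eps}(a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each round increases at most one count. Given $H^{n-1}$ and $U_1,\dots,U_{n-1}$, round $n$ increases $N_a$ with probability $\eps r_a$. The counts, together with the number of unused rounds, are therefore multinomial. This is the law of independent Poisson variables with the same means, conditioned on their sum being $t$. The conditioning event has probability $e^{-t}t^t/t!\ge1/(e\sqrt t)$, which gives~\eqref{eq:poisson}.

For every $b>0$, we have $\bE[b^{N_a}\mid H^t]=\prod_n(1+(b-1)\eps X_n(a))$. Evaluating at $b=c$, differentiating at $b=c$, and evaluating at $b=c^2$ gives~\eqref{eq:moments}.
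\end{IEEEproof}

Define the tilted distribution $\tilde q_a$ and the window $I_a$ by
\[
\tilde q_a(j)=\frac{q_a(j)c^j}{W_\eta(a)},\qquad I_a=\{j\in\mathbb{Z}_{\ge0}:|j-mr_a|\le6m\omega_\eta\}.
\]
For every $d\in[1,c]$, we have
\begin{equation}
\label{eq:window}
\bP[P_{dmr_a}\notin I_a]\le2e^{-8\Lambda-\theta^2}.
\end{equation}
This follows from~\eqref{eq:tail} with $\ell=8\Lambda+\theta^2$, since by~\eqref{eq:basic}
\[
(d-1)mr_a+\sqrt{2dmr_a\ell}+\ell/3\le t\eta+\big(2\sqrt{8m\Lambda}+2t\eta\big)+(8\Lambda+t\eta)/3\le6m\omega_\eta .
\]

\begin{lemma}[The tilted counts stay in their windows]
\label{lem:window}
With probability at least $1-\beta/100$, for all $a$ and all $\eta\in[0,\eps]$,
\[
\sum_{j\notin I_a}\tilde q_a(j)\le2e^{-2\Lambda}\qquad\text{and}\qquad|\hat r_\eta(a)-r_a|\le7\omega_\eta .
\]
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:poisson}, $\bE[q_a(j)]\le e\sqrt t\,\bP[P_{mr_a}=j]$. Markov's inequality and a union bound over $a$ and $0\le j\le t$ show that
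\[
q_a(j)\le e^{3\Lambda}\,\bP[P_{mr_a}=j]\qquad\text{for all }a,j,
\]
except with probability $K(t+1)e\sqrt t\,e^{-3\Lambda}\le\beta/100$. This event does not involve $\eta$. On it, Jensen's inequality gives
\[
1/W_\eta(a)\le\sum_jq_a(j)c^{-j}\le e^{3\Lambda+mr_a(1/c-1)}.
\]
By~\eqref{eq:tilt} and $m(c+1/c-2)\le\theta^2$, it follows that $\tilde q_a(j)\le e^{6\Lambda+\theta^2}\bP[P_{cmr_a}=j]$. The first claim now follows from~\eqref{eq:window}.

The distribution $\tilde q_a$ is supported on $\{0,\dots,t\}$ and has mean $cm\,\hat r_\eta(a)$. Hence $cm|\hat r_\eta(a)-r_a|\le6m\omega_\eta+2te^{-2\Lambda}+(c-1)m\le7m\omega_\eta$.
\end{IEEEproof}

\subsection{PAC-Bayes Bound for $\hR_\eta(\pi)$}

We first note that at the rate $1/(\eps\sqrt t)$ of~\eqref{eq:source}, a union bound already removes the relative entropy.

\begin{proposition}[Hoeffding-type bound without relative entropy]
\label{prop:hoeffding}
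With probability at least $1-0.93\beta$, all policies satisfy
\begin{equation}
\label{eq:klfree}
|\cR(\pi)-\IS(\pi)|\le\frac1\eps\sqrt{\frac{\ln(4/\beta)}{t}} .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The Kearns--Saul inequality~\cite{kearns,berend} states that a variable $Y\in[0,1]$ with mean $p\in(0,1)$ satisfies $\bE[e^{s(Y-p)}]\le e^{s^2/(4\kappa(p))}$ for all real $s$. Here $\kappa(p)=\ln(\frac{1-p}{p})/(1-2p)$, with $\kappa(1/2)=2$.

For $p\le1/2$ we have $\kappa(p)\ge2$, since $\ln\frac{1+y}{1-y}\ge2y$ for $y=1-2p$. We also have $\kappa(p)\ge\ln(1/p)$, since $\ln(1-p)+2p\ln(1/p)$ is concave and vanishes at $0$ and $1/2$.

Arms with $r_a=0$ have no error. For the others, apply the inequality conditionally to each $\eps X_n(a)$, whose mean is $\eps r_a\le1/K$. Let $\gamma=\max\{2,\ln K\}$. By Chernoff's bound, some $|\hat r_0(a)-r_a|$ exceeds the right-hand side of~\eqref{eq:klfree} with probability at most $2K(\beta/4)^\gamma\le2\beta(e/4)^\gamma\le0.93\beta$.
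\end{IEEEproof}

To go below the rate $1/\sqrt{t\eps}$, we use the following inequality for one arm. In it, $w(j)$ will be the unnormalized Gibbs weight of the arm when its count is $j$, and $u$ the weight that the target policy gives it. The point is that $w$ is allowed to depend on the count.

\begin{lemma}[One-arm inequality]
\label{lem:arm}
Let $\nu\ge0$, $c\ge1$, $w_0>0$, and $x\in\mathbb{R}$. Set
\[
w(j)=w_0c^j,\qquad h(j)=xj-c\nu(e^x-1),\qquad d=1+(c-1)(1-e^x)_+ .
\]
Let $I\subseteq\mathbb{Z}_{\ge0}$ and $\zeta>0$ be such that $|h(j)|\le\zeta$ and $d^j-1\le\zeta$ on $I$. Define $f(j)=0$ for $j\notin I$, and
\[
f(j)=\sup_{u\ge0}\Big\{uh(j)-\phi(u,w(j))-12\zeta^2\big(u^2+w(j)^2\big)\Big\}\qquad\text{for }j\in I.
\]
Then
\[
\bE[e^{f(P_\nu)}]\le1+\frac{e^{\nu(d-1)}}{4\zeta}\,\bP[P_{d\nu}\notin I].
\]
\end{lemma}

\begin{IEEEproof}
Let $\tau=1/(4\zeta)$ and
\[
G(j)=(w(j)\wedge\tau)\big(e^{h(j)}-1\big)-\tau\one\{w(j)>\tau\}(d^j-1).
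\]

\emph{Step 1: $\bE[G(P_\nu)]\le0$.} Let $\chi(j)=1\wedge(\tau/w(j))$, which is nonincreasing, and let $\bar w=w_0e^{\nu(c-1)}$. Applying~\eqref{eq:tilt} with $b=ce^x$ and with $b=c$ gives
\begin{equation}
\label{eq:stein}
\bE\big[(w(P_\nu)\wedge\tau)(e^{h(P_\nu)}-1)\big]=\bar w\big(\bE[\chi(P_{ce^x\nu})]-\bE[\chi(P_{c\nu})]\big).
\end{equation}
For $x\ge0$, this is nonpositive and $d=1$, so the claim holds.

For $x<0$, realize $P_{ce^x\nu}$ as $P_{c\nu}-J$, where $J$ is binomial with parameters $(j,1-e^x)$ given $P_{c\nu}=j$. For $0\le i\le j$,
\[
\chi(j-i)-\chi(j)\le\one\{w(j)>\tau\}\,\frac{\tau}{w(j)}\,(c^i-1).
\]
Since $\bE[c^J\mid P_{c\nu}=j]=d^j$, the quantity~\eqref{eq:stein} is at most
\[
\bar w\,\bE\Big[\one\{w(P_{c\nu})>\tau\}\frac{\tau}{w(P_{c\nu})}(d^{P_{c\nu}}-1)\Big]
=\tau\,\bE\big[\one\{w(P_\nu)>\tau\}(d^{P_\nu}-1)\big],
\]
where the equality is~\eqref{eq:tilt} again. This proves the claim.

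\emph{Step 2: $e^f\le1+G$ on $I$.} Fix $j\in I$ and $u\ge0$, and omit the argument $j$.

Suppose that $w\le\tau$. Then $G=w(e^h-1)\ge-\zeta w\ge-1/4$. Let $y=G\wedge(\zeta u)$. By~\eqref{eq:fenchel} and $\phi\ge0$, we have $uh-\phi(u,w)\le y$. Since $-\zeta w\le y\le\zeta u$, we also have $y^2\le\zeta^2(u^2+w^2)$. The expression in the supremum is therefore at most $y-y^2\le\ln(1+y)\le\ln(1+G)$.

Suppose that $w>\tau$. Then $G\ge-2\tau\zeta=-1/2$. The expression in the supremum is at most
\[
\zeta u-12\zeta^2u^2-12\zeta^2\tau^2\le\tfrac1{48}-\tfrac34<-\ln2\le\ln(1+G).
\]

\emph{Step 3.} The first two steps give $\bE[e^{f(P_\nu)}]\le1-\bE[G(P_\nu)\one\{P_\nu\notin I\}]$. Since $-G(j)\le\tau d^j$ for every $j$, the lemma follows from~\eqref{eq:tilt} with $b=d$.
\end{IEEEproof}

We now multiply this inequality over the arms. The parameter $x$ plays the role of the free parameter in~\cite{source}. Let $g(y)=(e^y-1-y)/y$ with $g(0)=0$, and let $\mathcal{G}$ be the set of integer multiples of $\eps^2/t^2$ in $[0,\eps]$.

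\begin{proposition}[Parametric bound with a learned prior]
\label{prop:param}
With probability at least $1-\beta/50$, the conclusions of Lemma~\ref{lem:window} hold and, for all $\eta\in\mathcal{G}$, all $x\in\{\pm1/t,\pm2/t,\dots,\pm1\}$, and all policies $\pi$,
\begin{equation}
\label{eq:param}
\sgn(x)\big(\hR_\eta(\pi)-\cR(\pi)\big)\le\frac{\KL{\pi}{\hmu_\eta}}{m|x|}+g(|x|)\,\cR(\pi)+23\Big(7+\frac{2|x|}{\omega_\eta}\Big)e^{z}\rho_\eta(\pi),
\end{equation}
where $z=t\eta(1+6\omega_\eta)\,x_-$.
\end{proposition}

\begin{IEEEproof}
We may assume that $k=\KL{\pi}{\hmu_\eta}$ is finite, and restrict all sums to arms with $\mu(a)>0$.

\emph{Step 1: the event.} Fix $\eta$, $x$, and an integer $i$ with $-2t-1\le i\le1/\eps$. Define the deterministic quantities
\[
\zeta=m|x|(7\omega_\eta+2|x|)e^z,\qquad
w_a(j)=\frac{2^i\sqrt\Lambda}{\zeta}\,\mu(a)c^j,\qquad
h_a(j)=xj-cmr_a(e^x-1).
\]
We check the conditions of Lemma~\ref{lem:arm} with $\nu=mr_a$ and $I=I_a$. For $j\in I_a$, we have $|j-cmr_a|\le7m\omega_\eta$. As $0\le e^x-1-x\le x^2$, this gives
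\[
|h_a(j)|\le7m\omega_\eta|x|+2mx^2\le\zeta .
\]
Next, $d-1\le(c-1)x_-$ and $j\le m(1+6\omega_\eta)$, so $d^j-1\le e^z-1\le ze^z$. This is at most $\zeta$, because $z\le(t\eta+6m\omega_\eta)|x|\le7m\omega_\eta|x|$.

Let $f_a$ be the function given by Lemma~\ref{lem:arm}. We have $d\in[1,c]$, $\nu(d-1)\le z$, and $\zeta\ge7e^z/t$. Together with~\eqref{eq:window}, the lemma yields
\[
\bE[e^{f_a(P_{mr_a})}]\le1+te^{-8\Lambda}\le1+\eps .
\]
There are at most $1/\eps$ arms. Conditional Jensen's inequality and~\eqref{eq:poisson} therefore give
\[
\bE\Big[\exp\Big(\sum_{a,j}q_a(j)f_a(j)\Big)\Big]\le\bE\Big[\prod_ae^{f_a(N_a)}\Big]\le e^2\sqrt t .
\]
The number of triples $(\eta,x,i)$ is at most $(2t^2/\eps)(2t)(3t/\eps)$. By Markov's inequality,
\begin{equation}
\label{eq:event}
\sum_{a,j}q_a(j)f_a(j)\le5\Lambda\qquad\text{for all these triples},
\end{equation}
except with probability $12e^2t^{9/2}\eps^{-2}e^{-5\Lambda}\le\beta/100$. We work on the intersection of~\eqref{eq:event} with the event of Lemma~\ref{lem:window}.

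\emph{Step 2: inserting the policy.} Let $V^2=\|\pi\|_\eta^2+\|\hmu_\eta\|_\eta^2$ and $S=2^i\sqrt\Lambda\,\Phi_\eta/\zeta$. Then $w_a(j)=S\hmu_\eta(a)c^j/W_\eta(a)$. In the supremum defining $f_a(j)$, choose
\[
u_a(j)=S\pi(a)c^j/W_\eta(a).
\]
By~\eqref{eq:moments} and the homogeneity of $\phi$,
\begin{align*}
\sum_{a,j}q_a(j)\,u_a(j)h_a(j)&=Scm\big[x\hR_\eta(\pi)-(e^x-1)\cR(\pi)\big],\\
\sum_{a,j}q_a(j)\,\phi(u_a(j),w_a(j))&=Sk,\\
\sum_{a,j}q_a(j)\big(u_a(j)^2+w_a(j)^2\big)&=S^2V^2 .
\end{align*}
These sums include the indices $j\notin I_a$, where $f_a$ vanishes. Such indices contribute nonnegative amounts to the last two sums, which are subtracted. For the first sum, note that $q_a(j)u_a(j)=S\pi(a)\tilde q_a(j)$ and that $|h_a(j)|\le5t|x|$ for $j\le t$. By Lemma~\ref{lem:window}, these indices contribute at most $10St|x|e^{-2\Lambda}\le S\eps|x|$. Thus~\eqref{eq:event} implies
\begin{equation}
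\label{eq:scale}
cm\big[x\hR_\eta(\pi)-(e^x-1)\cR(\pi)\big]\le k+12\zeta^2V^2S+\frac{5\Lambda}{S}+\eps|x| .
\end{equation}

\emph{Step 3: choosing the scale.} We have $1\le\Phi_\eta\le2^t$ and $\eps\le V^2\le2\cdot4^t$. Hence some $i$ in our range satisfies $1/2<2^i\Phi_\eta V\le1$, that is,
\[
\frac{\sqrt\Lambda}{2\zeta V}<S\le\frac{\sqrt\Lambda}{\zeta V}.
\]
Also $\eps|x|\le\zeta V\sqrt\Lambda$. The right-hand side of~\eqref{eq:scale} is then at most $k+23\zeta V\sqrt\Lambda$. Finally,
\[
x\hR_\eta(\pi)-(e^x-1)\cR(\pi)\ge x\big(\hR_\eta(\pi)-\cR(\pi)\big)-|x|\,g(|x|)\,\cR(\pi).
\]
Dividing by $cm|x|$ and using $c\ge1$ gives~\eqref{eq:param}.
\end{IEEEproof}

\subsection{Parameter-Free PAC-Bayes Bound for $\hR_\eta(\pi)$}

In Proposition~\ref{prop:param}, the union bound is paid for inside $\rho_\eta(\pi)$, and nothing is added to the relative entropy. We can therefore optimize $x$ with no loss in the leading term. The temperature, too, may be chosen after seeing the data.

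\begin{theorem}[Debiased PAC-Bayes bound]
\label{thm:main}
There is a universal constant $C$ with the following property. Let $\mu$ be a prior that does not depend on $H^t$, let all logging probabilities be at least $\eps$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all $\eta\in[0,\eps]$ and all policies $\pi$ with $k=\KL{\pi}{\hmu_\eta}<\infty$,
\begin{align}
\hR_\eta(\pi)-\cR(\pi)&\le\sqrt{\frac{2k}{t\eps}}+\frac{k}{t\eps}+C\rho_\eta(\pi),\label{eq:lcb}\\
\cR(\pi)-\hR_\eta(\pi)&\le\sqrt{\frac{2k}{t\eps}}+\frac{k}{t\eps}+C\rho_\eta(\pi)\,e^{9(1+\omega_\eta)\theta\sqrt k}.\label{eq:ucb}
\end{align}
On the same event, every policy satisfies $|\cR(\pi)-\hR_\eta(\pi)|\le7\omega_\eta$ and~\eqref{eq:klfree}, and hence also~\eqref{eq:source}.
\end{theorem}

\begin{IEEEproof}
Intersect the events of Propositions~\ref{prop:hoeffding} and~\ref{prop:param}. The last sentence of the theorem is then immediate, since $4<4\uppi/3$.

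\emph{Step 1: $\eta\in\mathcal{G}$.} Let $v=\sqrt{2k/m}$. We show that
\begin{equation}
\label{eq:grid}
\pm\big(\hR_\eta(\pi)-\cR(\pi)\big)\le v+\frac km+\frac1t+529\,e^{z_\pm}\rho_\eta(\pi),
\end{equation}
where $z_+$ stands for $0$ and $z_-$ for $t\eta(1+6\omega_\eta)(v+1/t)$. If $v\ge7\omega_\eta$, this follows from Lemma~\ref{lem:window}.

Otherwise, let $y_0=v/(1+v)$, and let $y$ be the smallest multiple of $1/t$ strictly above $y_0$. Then $y\le1$ and $y\le v+1/t\le8\omega_\eta$. The power series of $g$ shows that $g(y_0)\le y_0/(2(1-y_0))=v/2$ and that $0\le g'\le g'(1)=1$ on $[0,1]$. Therefore
\[
g(y)\le\frac v2+\frac1t,\qquad\frac{k}{my}=\frac{v^2}{2y}\le\frac v2+\frac km .
\]
Taking $x=\pm y$ in~\eqref{eq:param} and using $\cR(\pi)\le1$ proves~\eqref{eq:grid}.

\emph{Step 2: arbitrary $\eta$.} Let $\eta'$ be the largest point of $\mathcal{G}$ not exceeding $\eta$, and let $k'=\KL{\pi}{\hmu_{\eta'}}$. Since $\eta-\eta'\le\eps^2/t^2$, the ratios $W_\eta(a)/W_{\eta'}(a)$ and $\Phi_\eta/\Phi_{\eta'}$ lie in $[1,e^{\eps/t}]$. Also $|\partial\hat r_\eta(a)/\partial\eta|\le\eps^{-2}$. It follows that
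\[
\frac{k'}m\le\frac km+\frac1{t^2},\qquad
\rho_{\eta'}(\pi)\le2\rho_\eta(\pi),\qquad
|\hR_\eta(\pi)-\hR_{\eta'}(\pi)|\le\frac1{t^2}.
\]
Apply~\eqref{eq:grid} at $\eta'$. The additive errors total at most $5/t\le5\rho_\eta(\pi)$, which proves~\eqref{eq:lcb}.

For~\eqref{eq:ucb}, take $C\ge12$. Its left-hand side is at most $1$, so by~\eqref{eq:basic} we may assume that $\eps\omega_\eta\le1/12$. Then $\eta(1+6\omega_\eta)\le1$, and the exponent $z_-$ at $\eta'$ is at most
\[
t\eta(1+6\omega_\eta)\big(\sqrt{2k/m}+3/t\big)\le9(1+\omega_\eta)\theta\sqrt k+3 .
\]
Absorbing $e^3$ into $C$ completes the proof.
\end{IEEEproof}

Inequality~\eqref{eq:lcb} is the direction that certifies a policy. The exponential factor in~\eqref{eq:ucb} equals one when $\eta=0$ and when $\pi=\hmu_\eta$. In the first case, for $t\eps\ge\Lambda$, the theorem gives
\[
|\cR(\pi)-\IS(\pi)|\le\sqrt{\frac{2\KL{\pi}{\mu}}{t\eps}}+\frac{\KL{\pi}{\mu}}{t\eps}+\frac{2C\Lambda(\|\pi\|_2+\|\mu\|_2)}{\sqrt{t\eps}} .
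\]
Unlike in the Bernstein bounds of~\cite{seldin12,source}, the contribution of the confidence level is here $o(1/\sqrt{t\eps})$ as soon as $\Lambda(\|\pi\|_2+\|\mu\|_2)\to0$. In the second case, the whole bound can be $o(1/\sqrt{t\eps})$.

\begin{corollary}[The learned policy]
\label{cor:gibbs}
With probability at least $1-\beta$, for all $\eta\in[0,\eps]$,
\[
|\cR(\hmu_\eta)-\hR_\eta(\hmu_\eta)|\le C\rho_\eta(\hmu_\eta).
\]
Suppose further that $\mu$ is uniform and $t\eps\ge\Lambda$. Fix $\eta>0$ with $\theta\le1$, and let $M$ be the number of arms with $r_a\ge\max_br_b-1/(t\eta)$. Then, for every $\delta\in(0,1)$, with probability at least $1-2\delta$,
\[
\rho_\eta(\hmu_\eta)\le\frac{32\,\delta^{-3/2}\Lambda}{\sqrt{Mt\eps}} .
\]
\end{corollary}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:main} with $k=0$. For the second, let $\overline W(a)=(1+\eta r_a)^t$, $\overline\Phi=\sum_a\mu(a)\overline W(a)$, and $\bar\mu(a)=\mu(a)\overline W(a)/\overline\Phi$. We have $1/(1+\eta X_n(a))\le1-\eta X_n(a)/c$, as well as
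\[
(1+\eta r_a)(1-\eta r_a/c)\le1+\eta^2/\eps,\qquad
1+(2\eta+\eta^2/\eps)r_a\le(1+\eta r_a)^2(1+\eta^2/\eps).
\]
Conditioning round by round and using $t\eta^2/\eps=\theta^2\le1$, we obtain
\[
\bE[\overline W(a)/W_\eta(a)]\le e,\qquad\bE[W_{2\eta+\eta^2/\eps}(a)]\le e\,\overline W(a)^2 .
\]
Jensen's inequality gives $\overline\Phi/\Phi_\eta\le\sum_a\bar\mu(a)\overline W(a)/W_\eta(a)$. By two applications of Markov's inequality, with probability at least $1-2\delta$,
\[
\|\hmu_\eta\|_\eta^2=\frac{\sum_a\mu(a)^2W_{2\eta+\eta^2/\eps}(a)}{\Phi_\eta^2}\le(e/\delta)^3\|\bar\mu\|_2^2 .
\]
Each of the $M$ arms has $\bar\mu(a)\ge e^{-1}\max_b\bar\mu(b)$, so $\|\bar\mu\|_2^2\le\max_b\bar\mu(b)\le e/M$. We conclude with $\omega_\eta\le3\sqrt{\Lambda/m}$ and $3\sqrt2\,e^2\le32$.
\end{IEEEproof}

The parameter $\delta$ concerns only the width of the interval, which the learner observes, and not its coverage. If $t\eta\le1$, then $M=K$ on every instance. With $\eps$ of order $1/K$, the width is then of order $\Lambda/\sqrt t$ for all reward distributions and all adaptive loggers. The next example compares the result with the earlier bounds.

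\begin{example}[A polynomial gap]
\label{ex:gap}
Let the prior and the logging be uniform, with $\eps=1/K$, $t=K^2\to\infty$, and $\theta=1$. Let the rewards be binary with means at least $1/2$, and let a fixed fraction of the arms be within $t^{-1/4}$ of the best. Corollary~\ref{cor:gibbs} with $\beta=1/t$ gives an interval for $\cR(\hmu_\eta)$ of width $O_{\bP}(t^{-1/2}\ln t)$. Here $\IS=(1+t^{-1/4})\hR_\eta$, so
\[
\IS(\hmu_\eta)-\cR(\hmu_\eta)=t^{-1/4}\,\cR(\hmu_\eta)+O_{\bP}(t^{-1/2}\ln t).
\]
An interval centered at $\IS(\hmu_\eta)$ thus needs width of order $t^{-1/4}$, whatever prior or concentration inequality it uses.

Now let all means equal $r$. Distinct arms satisfy $\bE[W_\eta(a)W_\eta(b)]=(1+2\eta r)^t\le\overline\Phi^2$, and $\bE[W_\eta(a)^2]\le e\overline\Phi^2$. So $\Phi_\eta/\overline\Phi$ has mean one and variance at most $e/K$, which gives $\ln\Phi_\eta=t\eta r+o_{\bP}(1)$. At a fixed level $\beta$, the certificate~\eqref{eq:ls} therefore falls short of the truth by $(\ln(1/\beta)+o_{\bP}(1))\,t^{-1/4}$. Moreover,
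\[
\KL{\hmu_\eta}{\mu}=m\ln(c)\,\IS(\hmu_\eta)-\ln\Phi_\eta=mr(c\ln c-c+1)+o_{\bP}(1)=r/2+o_{\bP}(1).
\]
For $r=1$, the error of $\IS(\hmu_\eta)$ is thus $(1+o_{\bP}(1))\sqrt{2\KL{\hmu_\eta}{\mu}/(t\eps)}$, while $\rho_0(\hmu_\eta)$ is of smaller order. Hence the constant $2$ in~\eqref{eq:lcb} cannot be lowered.
\end{example}

\subsection{A Lower Bound for Every Estimate and Every Learned Prior}

Consider binary rewards and uniform logging, with $t\eps\ge\Lambda$, $\theta\le1$, and $k\le1$. If $\KL{\pi}{\hmu_\eta}\le k$, Pinsker's inequality gives $\|\pi\|_2\le\|\hmu_\eta\|_2+\sqrt{2k}$. Theorem~\ref{thm:main} then yields, for a universal constant $C'$,
\[
\sup_{\pi:\,\KL{\pi}{\hmu_\eta}\le k}|\cR(\pi)-\hR_\eta(\pi)|\le C'\Lambda\,\frac{\sqrt k+\|\hmu_\eta\|_2}{\sqrt{t\eps}} .
\]
Up to the factor $\Lambda$, no other estimate and no other way of learning the prior does better.

\begin{theorem}[Lower bound]
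\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let the logging be uniform, with $\eps=1/K$ and $t\eps\ge3\ln(2K)$, and let $k\in[0,1]$. Let $\tilde\mu$ be any policy computed from $H^t$, and let $\widetilde{\cR}(\pi)$ be any estimate computed from $\pi$ and $H^t$. Then there is a Bernoulli bandit on which, with probability at least $c_0$,
\[
\sup_{\pi:\,\KL{\pi}{\tilde\mu}\le k}|\cR(\pi)-\widetilde{\cR}(\pi)|\ge c_0\,\frac{\sqrt k+\|\tilde\mu\|_2}{\sqrt{t\eps}} .
\]
\end{theorem}

\begin{IEEEproof}
Below, $\gtrsim$ and $\lesssim$ hide universal constants. Draw the means $r_a$ independently from $\mathrm{Beta}(m,m)$. By Chernoff's bound, every arm is played at most $2m$ times with probability at least $1-Ke^{-m/3}\ge1/2$. Condition on such a log.

The posterior is a product of $\mathrm{Beta}(\alpha_a,\alpha'_a)$ laws with $\alpha_a,\alpha'_a\ge m$ and $\alpha_a+\alpha'_a\le4m$. Each has variance at least $3/(80m)$, and each is sub-Gaussian with variance proxy $1/(4(\alpha_a+\alpha'_a+1))$ by~\cite{marchal}. Let $r'$ be a second, conditionally independent draw from the posterior, and let $\xi=r-r'$. For every vector $b$,
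\[
\bE[\langle b,\xi\rangle^2]\gtrsim\|b\|_2^2/m,\qquad\bE[\langle b,\xi\rangle^4]\lesssim\|b\|_2^4/m^2 .
\]
H\"older's inequality then gives $\bE|\langle b,\xi\rangle|\gtrsim\|b\|_2/\sqrt m$. Put
\[
Y=|\langle\tilde\mu,\xi\rangle|+\sqrt k\sum_a\tilde\mu(a)|\xi_a|,\qquad\Delta=\frac{\sqrt k+\|\tilde\mu\|_2}{\sqrt m}.
\]
We get $\bE[Y]\gtrsim\Delta$ and $\bE[Y^2]\lesssim\Delta^2$. By the Paley--Zygmund inequality, $\bP[Y\ge c_1\Delta]\ge c_1$ for a universal $c_1>0$.

Let $\sigma\in\{-1,1\}$ satisfy $\sigma\langle\tilde\mu,\xi\rangle\ge0$, and define the policy
\[
\pi(a)=\tilde\mu(a)\big(1+\tfrac12\sigma\sqrt k\,\sgn\xi_a\big)/Z,
\]
whose normalizer $Z$ lies in $[1/2,3/2]$. The relative entropy is at most the chi-squared divergence, so $\KL{\pi}{\tilde\mu}\le k/(4Z^2)\le k$. Moreover, $|\langle\pi,\xi\rangle|\ge Y/3$.

By the triangle inequality, the supremum in the theorem is at least $Y/6$ for one of the mean vectors $r$ and $r'$. These have the same conditional law. Hence the supremum for $r$ is at least $c_1\Delta/6$ with conditional probability at least $c_1/2$, and with unconditional probability at least $c_1/4$. Some fixed vector of means attains at least this average, so $c_0=c_1/6$ works.
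\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

Under the assumptions of~\cite{source}, the relative entropy in a bandit PAC-Bayes bound can be measured from a Gibbs policy learned on the same adaptive log, once the estimate is corrected to match. For the learned policy this removes the penalty, and it shortens the confidence interval by up to a factor $\sqrt K$, apart from one logarithm.

The gain in rate requires policies that are spread over many arms, as Theorem~\ref{thm:lower} shows it must. Our constant $C$ is large and not optimized, so earlier bounds can be numerically better for few arms or nearly deterministic policies; a union bound lets one use both. We leave open whether the factor $\Lambda$ between the upper and lower bounds is needed, and whether a similar correction exists for general contextual policy classes.

\end{document}
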